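# A Short Proof of the Error Expansions for a Difference-Based Variance Estimator under Equidistant Design

Claude

*Autonomous unpublished manuscript*

*Tong et al. (2008) stated second-order expansions for the bias, variance, and mean squared error of a kernel-weighted difference estimator of the error variance. We give a short proof based on one orthogonality identity and one Riemann sum bound. We assume an equidistant design, a smooth mean, a finite fourth error moment, an even kernel of order $r$ and bounded variation, and explicit moment conditions on the boundary weights. These conditions are weaker than the boundary conventions of the original proof, and for $r=2$ they are met by reflection. For $r\ge4$, we show that no boundary kernel of the usual rescaled type gives both the published bias and the published variance for all smooth means. We construct boundary weights for which all the expansions hold with a corrected bias constant.*

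**Keywords** Bandwidth; Boundary kernel; Difference-based estimator; Mean squared error; Nonparametric regression; Orthogonal decomposition.

**Mathematics Subject Classification** Primary 62G08; Secondary 62G20.

## 1. Introduction

Suppose that we observe

$$Y_i=g(x_i)+\epsilon_i,\qquad x_i=i/n,\quad 1\le i\le n,\tag{1}$$

where $g$ is unknown and the errors are i.i.d. with $E\epsilon=0$, $E\epsilon^2=\sigma^2>0$, and $E\epsilon^4<\infty$. To estimate $\sigma^2$ without fitting $g$, Tong et al. (2008) simplified an estimator of Müller, Schick, and Wefelmeyer (2003) to

$$\tilde\sigma^2=\frac1{2W}\sum_{i\ne j}w_{ij}(Y_i-Y_j)^2,\qquad W=\sum_{i\ne j}w_{ij},\tag{2}$$

with weights taken from a kernel of order $r$. Their main result, Theorem 3.1, expands the bias, variance, and mean squared error (MSE) of $\tilde\sigma^2$ and identifies the optimal bandwidth.

Our proof compares $\tilde\sigma^2$ with the unobservable average $S=n^{-1}\sum_i\epsilon_i^2$. For any weights, $\tilde\sigma^2-S$ is exactly uncorrelated with $S$. The leading term $n^{-1}\mathrm{var}(\epsilon^2)$ therefore splits off before any approximation is made. The rest of the variance consists of two sums of squares, one of which needs only a crude bound.

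The original statement leaves the boundary weights unspecified, and its validity depends on them. We prove the bias and variance expansions, with the published constants and remainders, under one moment condition each. Both conditions follow from the conventions used in the original proof. They can be met simultaneously when $r=2$ but not when $r\ge4$. In the latter case the published theorem itself needs a correction, which we supply.

Section 2 reviews earlier arguments, Sec. 3 states the expansions, and Sec. 4 examines the boundary weights. All proofs are in Sec. 5, and the main theorem uses Sec. 5.1 only. Random designs are not considered.

## 2. Existing Approaches

### 2.1. *Moments of Quadratic Forms*

Tong et al. (2008) wrote $\tilde\sigma^2=Y^TDY$ and applied the five-term MSE formula of Dette et al. (1998). For the bias, they expanded kernel averages of $1$, $g$, and $g^2$ separately and cancelled the leading terms. For the variance, with $\mathbf g$ the vector of means, they evaluated

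$$\mathbf g^TD^2\mathbf g,\qquad \mathbf g^TD\,\mathrm{diag}(D)\mathbf 1,\qquad \mathrm{tr}\{\mathrm{diag}(D)^2\},\qquad \mathrm{tr}(D^2),$$

the two traces beyond first order. A further argument gave the approximation of $\tilde\sigma^2$ by $S$. We know of no other proof of their theorem. Tong et al. (2013) followed the same route for a related least squares estimator.

### 2.2. *U-Statistic Decompositions*

Müller et al. (2003) proved first-order efficiency by separating the parts of their estimator that are constant, linear, and quadratic in the errors. Tong et al. (2008) used this splitting for their Theorem 3.2. Shen et al. (2020) analyzed (2) as a U-statistic and obtained minimax rates for random designs and nonnegative kernels.

We borrow the same splitting, together with the orthogonality idea of Hoeffding (1948). Our variance identity is algebraically a regrouping of the formula of Dette et al. (1998), although we derive it directly. Centering at $S$ removes the need to estimate the skewness term or to expand $\mathrm{tr}\{\mathrm{diag}(D)^2\}$. It also gives the approximation by $S$ without further work.

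## 3. Expansions for the Modified MSW Estimator

Let $K$ be an even function of bounded variation supported on $[-1,1]$. Write $\mu_k=\int u^kK(u)\,du$ and $K_h(u)=K(u/h)/h$. We assume that $K$ has order $r$, so that $\mu_0=1$, $\mu_1=\cdots=\mu_{r-1}=0$, and $\mu_r\ne0$. Evenness forces $r=2m$ for an integer $m\ge1$.

Let $w_{ij}=L(x_i,x_j)$, where $L=L_h$ is a Borel function on $[0,1]^2$ that modifies the kernel only near the boundary. Precisely, we assume throughout that for some fixed $c\ge1$:

**(W)** $L(x,y)=K_h(y-x)$ if $x$ or $y$ lies in $[ch,1-ch]$, and $L(x,y)=0$ if $|x-y|>ch$. Moreover, $|L|$ and the total variation of $L$ in each argument are uniformly $O(h^{-1})$.

Bounded variation justifies replacing sums by integrals, a step taken for granted in the original proof. Some such condition is needed, since integral conditions alone do not determine the point values of $K$.

The estimator (2) is unchanged if $L$ is replaced by $\bar L(x,y)=\{L(x,y)+L(y,x)\}/2$. Consider the following conditions, for all $x\in[0,1]$:

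**(A)** $\int_0^1L(x,y)(y-x)^k\,dy=0$ for $2\le k<r$.

**(B)** $\int_0^1\bar L(x,y)p(y)\,dy=p(x)$ for all polynomials $p$ of degree less than $m$.

Both hold automatically in the interior. Tong et al. (2008) use boundary kernels of order $r$, which gives (A). They also treat the weights as symmetric, which then gives (B). Their assumption that $g^{(r)}$ exists implies $g\in C^{r-1}[0,1]$.

**Theorem 3.1.** *Let $g\in C^{r-1}[0,1]$, $h\to0$, and $nh\to\infty$. Put*

$$C_1=\frac{\mu_r}{2\,r!}\int_0^1\{(g^2)^{(r)}-2gg^{(r)}\}\,dx,\qquad C_2=2\sigma^4\|K\|_2^2,$$

*where the integrand is read, by Leibniz's rule, as $\sum_{l=1}^{r-1}\binom rl g^{(l)}g^{(r-l)}$. Under* (A),

$$\mathrm{bias}(\tilde\sigma^2)=C_1h^r+o(h^r)+O(n^{-1}).\tag{3}$$

*Under* (B),

$$\mathrm{var}(\tilde\sigma^2)=n^{-1}\mathrm{var}(\epsilon^2)+(n^2h)^{-1}C_2+O(n^{-1}h^r)+o(n^{-2}h^{-1}).\tag{4}$$

*Whenever* (3) *and* (4) *both hold,*

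$$\mathrm{MSE}(\tilde\sigma^2)=n^{-1}\mathrm{var}(\epsilon^2)+C_1^2h^{2r}+(n^2h)^{-1}C_2+o\{(n^2h)^{-1}+h^{2r}\}+O(n^{-2}),\tag{5}$$

*and, if $C_1\ne0$, the second-order terms are minimized at*

$$h_{opt}=\left(\frac{C_2}{2rn^2C_1^2}\right)^{1/(2r+1)}.\tag{6}$$

Theorem 3.2 of Tong et al. (2008) follows at once, in a mean square form.

**Theorem 3.2.** *If* (5) *holds and $h\asymp n^{-2/(2r+1)}$, then*

$$E(\tilde\sigma^2-S)^2=O(n^{-4r/(2r+1)}),\tag{7}$$

*and $n^{1/2}(\tilde\sigma^2-\sigma^2)\to N(0,\mathrm{var}(\epsilon^2))$ in distribution.*

We take $K$ even because symmetric weights require it. For a kernel that is not even, the proofs of both theorems apply with $m=\lceil r/2\rceil$ and with the even part of $K$ in $C_2$. If $r=1$, one takes $g\in C^1[0,1]$; then $C_1=0$ and the bias is trivially $O(h^2)$.

## 4. Comparison of Boundary Kernels

The two conventions of the original proof cannot hold together for small $h$. Symmetry gives $\iint L(x,y)(y^r-x^r)\,dy\,dx=0$, whereas boundary kernels of full order $r$ make this integral $\mu_rh^r\{1+O(h)\}$. This is why we work with the weaker conditions (A) and (B).

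For $r=2$, condition (A) is empty and (B) says only that $\bar L(x,\cdot)$ integrates to one. Hence (3)–(7) all hold, with the published constants, for the reflection kernel (Schuster, 1985)

$$L(x,y)=K_h(y-x)+K_h(x+y)+K_h(2-x-y).$$

The next theorem covers every even $r$. Call $L$ *rescaled* if $\bar L(x,y)=h^{-1}\ell(x/h,y/h)$ for $x\le ch$, with $\ell$ independent of $h$, and similarly at the right endpoint. The usual boundary kernels have this form.

**Theorem 4.1.**

(a) *For every even $K$ as above and all small $h$, there is a symmetric rescaled $L$ satisfying* (W) *and* (B).

(b) *Let $g\in C^m[0,1]$, $h\to0$, and $nh\to\infty$. If* (B) *holds for almost all $x$, then*

$$\mathrm{bias}(\tilde\sigma^2)=C_1^*h^r+o(h^r)+O(n^{-1}),\qquad C_1^*=\frac{(-1)^{m+1}\mu_r}{r!}\int_0^1\{g^{(m)}\}^2\,dx.\tag{8}$$

*If* (B) *holds for all $x$, then all conclusions of Theorems* 3.1 *and* 3.2 *hold with $C_1^*$ in place of $C_1$.*

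(c) *Let $L$ be rescaled and the errors normal. If* (4) *holds for every polynomial $g$ whenever $h\to0$ and $nh\to\infty$, then* (B) *holds for almost all $x$.*

By (c), condition (B) is necessary for (4) among rescaled kernels, up to null sets. By (b), it forces the bias constant to be $C_1^*$. The two constants agree when $r=2$. For $g(x)=x^m$, however,

$$C_1=\mu_r/2,\qquad C_1^*=(-1)^{m+1}\mu_r\Big/\binom rm,$$

and these differ when $r\ge4$. Thus, for $r\ge4$, conditions (A) and (B) are incompatible, and no rescaled $L$ satisfying (W) gives both (3) and (4) for all smooth $g$.

Parts (a) and (b) recover all the published rates while using only $m=r/2$ derivatives. In particular, the relative error is $O(n^{-(4m-1)/(4m+1)})$ when $h\asymp n^{-2/(2r+1)}$. This is the order that Hall and Marron (1990) obtained for a residual-based estimator with a kernel of order $m$.

## 5. Proofs

### 5.1. *Proofs of Theorems 3.1 and 3.2*

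Write $g_i=g(x_i)$, $a_{ii}=0$, and $a_{ij}=\bar L(x_i,x_j)/W$ for $i\ne j$. Define

$$d_i=\sum_ja_{ij},\qquad b_i=\sum_ja_{ij}(g_i-g_j),\qquad \xi_i=(d_i-n^{-1})(\epsilon_i^2-\sigma^2)+2b_i\epsilon_i.$$

**Lemma 5.1.** *For any weights with $W\ne0$, the bias of $\tilde\sigma^2$ is $\beta=\frac12\sum_{i,j}a_{ij}(g_i-g_j)^2$, and*

$$\mathrm{var}(\tilde\sigma^2)=n^{-1}\mathrm{var}(\epsilon^2)+2\sigma^4\sum_{i,j}a_{ij}^2+\sum_iE\xi_i^2,\tag{9}$$

$$\mathrm{MSE}(\tilde\sigma^2)=n^{-1}\mathrm{var}(\epsilon^2)+E(\tilde\sigma^2-S)^2.\tag{10}$$

*Proof.* Normalization gives $\sum_i(d_i-n^{-1})=0$, and symmetry gives $\sum_ib_i=0$. Expanding the squares in (2),

$$\tilde\sigma^2=\beta+S+\sum_i\xi_i-2\sum_{i<j}a_{ij}\epsilon_i\epsilon_j.$$

The products $\epsilon_i\epsilon_j$, $i<j$, have mean zero and are uncorrelated with one another, with $S$, and with every $\xi_k$. Also,

$$n\,\mathrm{cov}\Big(S,\sum_i\xi_i\Big)=\mathrm{var}(\epsilon^2)\sum_i(d_i-n^{-1})+2E(\epsilon^3)\sum_ib_i=0.$$

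All three claims follow. ∎

Comparing a function $F$ with $F(x_j)$ on each interval $((j-1)/n,j/n]$ gives

$$\Big|\frac1n\sum_jF(x_j)-\int_0^1F(y)\,dy\Big|\le\frac{\mathrm{TV}(F)}n,\tag{11}$$

where TV denotes total variation. For $F=L(x,\cdot)$, the error is $O\{(nh)^{-1}\}$. For $F=L(x,\cdot)\{g-g(x)\}^k$ with $k=1,2$, it is $O(n^{-1})$, because the second factor has supremum and variation $O(h)$ within distance $2ch$ of $x$. The same bounds hold for $\bar L$. Here and below, all bounds are uniform in $x$ and $i$.

If $x_i\in[ch,1-ch]$, then (11) gives

$$\sum_{j\ne i}\bar L(x_i,x_j)=n+O(h^{-1}),\qquad \sum_{j\ne i}\bar L(x_i,x_j)^2=nh^{-1}\|K\|_2^2+O(h^{-2}).$$

For the remaining $O(nh)$ indices, these sums are $O(n)$ and $O(n/h)$. Therefore,

$$W=n^2\{1+o(1)\},\qquad \sum_{i,j}a_{ij}^2=(n^2h)^{-1}\{\|K\|_2^2+o(1)\}.\tag{12}$$

*Proof of* (3). Since $g^{(r-1)}$ is uniformly continuous,

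$$g(x+t)-g(x)=\sum_{l=1}^{r-1}g^{(l)}(x)\,t^l/l!+o(|t|^{r-1}).$$

Squaring gives

$$\{g(x+t)-g(x)\}^2=\sum_{k=2}^rq_k(x)t^k+o(|t|^r),\qquad q_k=\sum_{l=1}^{k-1}\frac{g^{(l)}g^{(k-l)}}{l!\,(k-l)!}.$$

By (11) and (A),

$$\frac1n\sum_jw_{ij}(g_j-g_i)^2=q_r(x_i)\int_0^1L(x_i,y)(y-x_i)^r\,dy+o(h^r)+O(n^{-1}).$$

The integral equals $\mu_rh^r$ except for a fraction $O(h)$ of the indices, where it is $O(h^r)$. Average over $i$ and multiply by $n^2/(2W)\to1/2$. The left side becomes $\beta$. Since $q_r$ is continuous and $C_1=\frac12\mu_r\int_0^1q_r$, we obtain (3). ∎

*Proof of* (4). By (9) and (12), it remains to bound $\sum_iE\xi_i^2$. Condition (B) with $p=1$ and (11) give $Wd_i=n+O(h^{-1})$ for every $i$. Summing gives $W=n^2+O(n/h)$, and so

$$d_i-n^{-1}=O(n^{-2}h^{-1}).$$

Next apply (B) to the Taylor polynomial of $g$ at $x_i$ of degree $m-1$. Its remainder is $O(h^m)$ on the support of $\bar L(x_i,\cdot)$, so (11) gives

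$$b_i=\frac nW\Big[\int_0^1\bar L(x_i,y)\{g_i-g(y)\}\,dy+O(n^{-1})\Big]=O(n^{-1}h^m+n^{-2}).\tag{13}$$

Thus $\sum_iE\xi_i^2=O(n^{-1}h^r)+O(n^{-3}h^{-2})$. The last term is $o(n^{-2}h^{-1})$ because $nh\to\infty$. ∎

*Proof of* (5)–(7). Add the square of (3) to (4). The terms of order $n^{-1}h^r$ are absorbed by

$$2n^{-1}h^r\le h^{1/2}\{h^{2r}+(n^2h)^{-1}\},$$

which proves (5). Differentiating $C_1^2h^{2r}+C_2/(n^2h)$ gives (6). Comparing (5) with (10) gives (7). Since $4r/(2r+1)>1$, asymptotic normality follows from the central limit theorem for $S$. ∎

### 5.2. *Proof of Theorem 4.1*

(a) We restore the moments lost at the boundary by a symmetric correction of finite rank, similar in form to a symmetric quasi-Newton update. Let $p_1,\dots,p_m$ be an orthonormal basis in $L^2[0,1]$ of the polynomials of degree less than $m$. Put

$$e_k(u)=\int_{-\infty}^0K(u-v)p_k(v)\,dv=\int_u^1K(t)p_k(u-t)\,dt\quad(0\le u\le1),$$

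and $G_{kl}=\int_0^1e_kp_l$. Changing the order of integration gives $G_{kl}-G_{lk}=\int_0^1K(t)P(t)\,dt$, where

$$P(t)=\int_{-t/2}^{t/2}\{p_k(s-t/2)p_l(s+t/2)-p_l(s-t/2)p_k(s+t/2)\}\,ds.$$

This is an even polynomial of degree less than $r$, so $\int_0^1KP=P(0)/2=0$. Hence

$$R(u,v)=\sum_k\{e_k(u)p_k(v)+p_k(u)e_k(v)\}-\sum_{k,l}G_{kl}p_k(u)p_l(v)$$

is symmetric and Lipschitz on $[0,1]^2$. By orthonormality, $\int_0^1R(u,v)p_l(v)\,dv=e_l(u)$. Extend $R$ by zero. Then, for $u\ge0$,

$$\int_0^\infty\{K(u-v)+R(u,v)\}p_l(v)\,dv=\int_{-\infty}^\infty K(u-v)p_l(v)\,dv=p_l(u).$$

Consequently, for $h<1/4$,

$$L(x,y)=K_h(y-x)+\frac1hR\Big(\frac xh,\frac yh\Big)+\frac1hR\Big(\frac{1-x}h,\frac{1-y}h\Big)$$

satisfies (B), and also (W) with $c=2$.

(b) The operator $Tf(x)=f(x)-\int_0^1\bar L(x,y)f(y)\,dy$ is symmetric on $L^2[0,1]$ and annihilates polynomials of degree less than $m$. Applying (11) in each variable,

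$$\frac W{n^2}\,\beta=\frac12\iint\bar L(x,y)\{g(y)-g(x)\}^2\,dy\,dx+O(n^{-1})=\langle g,Tg\rangle+O(n^{-1}).$$

We now use Peano's kernel method (see Davis, 1963). Let $\phi_t(x)=(x-t)^{m-1}\mathbf 1\{x>t\}/(m-1)!$. By Taylor's formula, $g$ differs from $\int_0^1g^{(m)}(t)\phi_t\,dt$ by a polynomial of degree less than $m$. Thus

$$\langle g,Tg\rangle=\iint M(s,t)g^{(m)}(s)g^{(m)}(t)\,ds\,dt,\qquad M(s,t)=\langle\phi_s,T\phi_t\rangle=M(t,s).$$

Almost everywhere, $T\phi_t(x)$ vanishes for $|x-t|>ch$ and is $O(h^{m-1})$ otherwise. So $M$ vanishes for $s>t+ch$, and by symmetry for $|s-t|>ch$. Elsewhere $M=O(h^{2m-1})$. Uniform continuity of $g^{(m)}$ now gives

$$\langle g,Tg\rangle=\int_0^1\{g^{(m)}(t)\}^2\Big\{\int_0^1M(s,t)\,ds\Big\}dt+o(h^r),$$

where the inner integral is $O(h^r)$ for all $t$.

For $t\in[2ch,1-2ch]$, we have $T\phi_t=\phi_t-K_h*\phi_t$. This function is supported on $[t-h,t+h]$, and its $m$th distributional derivative is $\delta_t-K_h(\cdot-t)$. Since $\int_0^1\phi_s(x)\,ds=x^m/m!$, integrating by parts $m$ times yields

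$$\int_0^1M(s,t)\,ds=\int\frac{x^m}{m!}\,T\phi_t(x)\,dx=\frac{(-1)^m}{r!}\Big\{t^r-\int K_h(x-t)x^r\,dx\Big\}=\frac{(-1)^{m+1}\mu_rh^r}{r!}.$$

Together with (12), this proves (8). The proof of (4) used only (B) and $g\in C^m[0,1]$, and the proof of (5)–(7) did not use the value of $C_1$. The remaining assertions follow.

(c) Choose $h\to0$ with $nh^{r+1}\to\infty$. For normal errors, $E\xi_i^2=2\sigma^4(d_i-n^{-1})^2+4\sigma^2b_i^2$. Hence (4) and (9) imply

$$\sum_i(d_i-n^{-1})^2+\sum_ib_i^2=O(n^{-1}h^r).\tag{14}$$

On $[0,c]$, define

$$\nu_0(u)=\int\ell(u,v)\,dv-1,\qquad \nu_k(u)=\int\ell(u,v)(u^k-v^k)\,dv\quad(1\le k<m).$$

These functions have bounded variation by (W). For $x_i\le ch$, (11) and (12) give $nd_i-1=\nu_0(x_i/h)+o(1)$. For $g(x)=x^k$ with $1\le k<m$, the first equality in (13), which does not use (B), gives $nb_i=h^k\{\nu_k(x_i/h)+o(1)\}$. Keeping only these indices in (14), we find

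$$n^{-1}h^{2k+1}\Big\{\int_0^c\nu_k^2+o(1)\Big\}=O(n^{-1}h^r),\qquad 0\le k<m.$$

Since $2k+1<r$, each $\nu_k$ vanishes almost everywhere. Thus $\bar L(x,\cdot)$ reproduces $1,y,\dots,y^{m-1}$ for almost all $x\le ch$. The same argument with $g(x)=(1-x)^k$ applies at the right endpoint. ∎
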